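# Can a single cluster be certified as several? Optimality intervals for log-concave data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sublevel Set method of Meilă and Zhang attaches to a K-means clustering an *optimality interval* $\varepsilon$, computed by a semidefinite program. A small $\varepsilon$ is read as evidence that the clusters are real. We ask whether data with no clusters can produce this evidence. Stability alone offers no protection, since even a uniform distribution has stable clusterings. We prove that the semidefinite certificate does. There is a universal constant $c>0$ such that, on data close to any log-concave distribution, in any dimension and for any $K\ge2$, every clustering has $\varepsilon\ge c$. For fixed $K$, this applies to samples as soon as $n/d\to\infty$. The bound is sharp up to the value of $c$, and it fails if log-concavity is weakened to unimodality. The proof builds feasible points of the relaxation, either by blurring cluster boundaries or by replacing whole groups of clusters with a kernel from coding theory.

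## 1 Introduction

A clustering algorithm returns $K$ clusters whether or not the data contain any. A validation method should therefore be judged also by what it does when there is nothing to find.

Meilă and Zhang (2021) validate a clustering $\mathcal C$ by proving that it is *stable*: every clustering whose loss is no larger lies within distance $\varepsilon$ of $\mathcal C$. Their Sublevel Set (SS) method computes this *optimality interval* (OI) from a convex relaxation, without assumptions on the data. They propose to regard a clustering certified in this way as meaningful, and to let the certificate select $K$. This paper studies the false positives of that proposal. How small can the OI be when the data form a single cluster?

### 1.1 Framing the problem

**One cluster.** Following Tibshirani et al. (2001), we model a single cluster by a log-concave distribution. This class contains all Gaussians, the uniform distribution on any convex body, and products of exponential or Laplace distributions.

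**Stability does not detect it.** In a sample from any density, the K-means optimum is almost surely unique, hence stable with $\varepsilon=0$. Passing to the population does not help, because the uniform distribution on an interval has a unique optimum for every $K$. Any protection against false positives must thus come from the relaxation used to *prove* stability. We show that the relaxation provides it.

**Single Cluster Theorem (informal).** *There is a universal $c>0$ such that the SS method never gives an OI below $c$ to a K-means clustering of log-concave data.*

The constant does not depend on the distribution, the dimension, the number of clusters, or the way $\mathcal C$ was chosen.

Section 2 gives the definitions. Section 3 states the theorem as a deterministic result and develops the constructions behind it, and Section 4 applies it to samples. Section 5 reviews related work, Section 6 gives examples that delimit the theorem, and Section 7 concludes. All proofs are in the Appendix.

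## 2 Preliminaries and definitions

Throughout, $K\ge 2$. The letters $c,C$ denote positive universal constants that may change from line to line, and $\|\cdot\|$ applied to a matrix is the operator norm.

**The Sublevel Set problem.** Let $\mathcal D=\{x_1,\dots,x_n\}\subset\mathbb R^d$ and $D_{ij}=|x_i-x_j|^2$. A clustering $\mathcal C$ with cluster sizes $n_1,\dots,n_K$ has matrix $X(\mathcal C)$, whose $(i,j)$ entry is $1/n_k$ if $i,j$ both lie in cluster $k$, and $0$ otherwise. Its K-means loss is $\langle D,X(\mathcal C)\rangle/2n$. The relaxation of Peng and Wei (2007) has feasible set
$$\mathcal X=\{X\succeq0:\ X_{ij}\ge0,\ X\mathbf 1=\mathbf 1,\ \operatorname{trace}X=K\}.$$
The SS method computes
$$\kappa(\mathcal C)=\min\{\langle X(\mathcal C),X'\rangle:\ X'\in\mathcal X,\ \langle D,X'\rangle\le\langle D,X(\mathcal C)\rangle\},\qquad \varepsilon(\mathcal C)=(K-\kappa(\mathcal C))\,p_{\max}.$$
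Here $p_{\max}$ and $p_{\min}$ are the extreme values of $n_k/n$. The OI is *valid* when $\varepsilon\le p_{\min}$.

**Log-concave distributions.** A distribution $P$ is log-concave if $P((1-t)A+tB)\ge P(A)^{1-t}P(B)^t$ for Borel sets $A,B$ and $0<t<1$. We exclude point masses. The class is closed under linear maps and under conditioning on convex sets. We use the following known results.

* **(F1)** A centered log-concave $Y\in\mathbb R$ with variance $\sigma^2$ has density at most $1/\sigma$, and $\Pr(|Y|>s\sigma)\le e^{1-s}$ (Lovász and Vempala, 2007). The density bound gives $\mathbb EY_+\ge\sigma/8$.
* **(F2)** A log-concave density on $\mathbb R^m$ with covariance $\Sigma$ is at most $C^m(\det\Sigma)^{-1/2}$ (Klartag and Lehec, 2025a).
* **(F3)** If $Y\in\mathbb R^m$ is log-concave with $\operatorname{Cov}Y\preceq I$ and $f$ is 1-Lipschitz, then $\operatorname{Var}f(Y)\le C\log(2m)$ (Klartag, 2023).
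* **(F4)** Let $Y\in\mathbb R^m$ be log-concave, centered and compactly supported, with $\operatorname{Cov}Y=I$. Let $B$ be an independent Brownian motion and $A_t=\operatorname{Cov}(Y\mid sY+B_s,\ s\le t)$. Then $A_t\preceq I/t$. Moreover, the expected number of eigenvalues of $A_t$ that are at least 3 is at most $Cm\exp(-t^{-\alpha})$, for a universal $\alpha>0$ (Klartag and Lehec, 2025b, following Guan, 2024). Hence $\mathbb E\operatorname{trace}A_t^3\le Cm$ for $0<t\le1$.

**The distance from data to a distribution.** Let $\hat P$ be the empirical distribution of $\mathcal D$. We use the projected Wasserstein distance (Paty and Cuturi, 2019)
$$W(\mathcal D,P)=\sup_{\Pi}W_2(\Pi\hat P,\Pi P),$$
where $\Pi$ ranges over orthogonal projections of rank at most $2K$. It is at most $W_2(\hat P,P)$.

**Kernels.** We need a population version of the matrices in $\mathcal X$. A *kernel* for $P$ consists of a random pair $(x,\omega)$ with $x\sim P$, together with a function
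$$H(\omega,\omega')=\sum_{r=1}^s a_rf_r(\omega)f_r(\omega'),\qquad a_r>0,\quad f_r\text{ orthonormal in }L^2,$$
such that $H\ge0$ and $\mathbb E_{\omega'}H(\omega,\omega')=1$. Primes denote independent copies. The *rank* of $H$ is $s$ and its *trace* is $\sum a_r$. Since $H$ is a Markov kernel, $a_r\le1$, so the trace is at most the rank. We set
$$\operatorname{Loss}(H)=\tfrac12\mathbb E\,H(\omega,\omega')|x-x'|^2=\mathbb E|x|^2-\operatorname{Gain}(H),\qquad\operatorname{Gain}(H)=\sum_ra_r|\mathbb Ef_r(\omega)x|^2 .$$

A *soft clustering* is a family of memberships $h_k(x)\ge0$ with $\sum_kh_k=1$. It gives the kernel $\sum_kh_k(x)h_k(x')/\mathbb Eh_k$. The trace of this kernel is $\sum_k\mathbb Eh_k^2/\mathbb Eh_k$, and its loss is at most $\sum_k\mathbb Eh_k|x-\mu_k|^2$ for any points $\mu_k$.

Kernels can be *glued*. Given a partition into sets $A_i$ and kernels $H_i$ for $P(\cdot\mid A_i)$, use $H_i/P(A_i)$ within $A_i$ and $0$ between different sets. The ranks add, and the loss is $\sum_iP(A_i)\operatorname{Loss}(H_i)$.

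Finally, $L_K=\min_{\mu_1,\dots,\mu_K}\mathbb E\min_k|x-\mu_k|^2$ is the optimal K-means loss of $P$.

## 3 A lower bound on every optimality interval

**Theorem 1.** *There is a universal $c>0$ with the following property. Let $n\ge2K$, and suppose that some log-concave $P$ on $\mathbb R^d$ satisfies $W(\mathcal D,P)\le cK^{-4}\|\operatorname{Cov}P\|^{1/2}$. Then every clustering $\mathcal C$ of $\mathcal D$ into $K$ clusters has*
$$K-\kappa(\mathcal C)\ge cK,\qquad\text{and hence}\qquad\varepsilon(\mathcal C)\ge c .$$

Since $K-\kappa\le K$, the order is optimal. The contrapositive is a distribution free guarantee: an OI below $c$ proves that the data are separated from every log-concave distribution.

We prove the theorem by finding one matrix that lies in the sublevel sets of all clusterings and is far from all of them.

**Step 1.** Find a kernel $H^-$ whose trace is below $K$ by a constant fraction, and whose loss barely exceeds $L_K$.

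**Step 2.** Spend the trace saved on a finer clustering $H^+$, which more than recovers the loss.

The next proposition shows that these two steps suffice.

**Proposition 2.** *Let $P$ be centered with $\|\operatorname{Cov}P\|=1$. Let $H^-,H^+$ be kernels for $P$ of rank at most $2K$. Suppose that, for some $w\in[0,1]$ and $t,\gamma>0$,*
$$\operatorname{trace}H^-\le K-t,\qquad(1-w)\operatorname{trace}H^-+w\operatorname{trace}H^+\le K,$$
$$(1-w)\operatorname{Loss}(H^-)+w\operatorname{Loss}(H^+)\le L_K-\gamma .$$
*If $n>K$ and $W(\mathcal D,P)\le\min\{1,\gamma/(6\sqrt K)\}$, then $K-\kappa(\mathcal C)\ge(1-K/n)(1-w)t$ for every $\mathcal C$.*

### 3.1 The cells of an optimal clustering

We work in the affine hull of the support of $P$, where $P$ has a density. Fix optimal centers $\mu_1,\dots,\mu_K$, with Voronoi cells $V_k$. The centers are distinct, $p_k=P(V_k)>0$, and $\mu_k$ is the mean of the log-concave distribution $P_k=P(\cdot\mid V_k)$ (Graf and Luschgy, 2000). Write
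$$\Delta_{kj}=|\mu_j-\mu_k|,\qquad u_{kj}=\frac{\mu_j-\mu_k}{\Delta_{kj}},\qquad z_k=p_k\|\operatorname{Cov}P_k\|,\qquad z_{\max}=\max_kz_k .$$
Let $z$ be the $(\lfloor K/2\rfloor+1)$-th smallest of the $z_k$, and let
$$S=\{k:\ z_k\le z,\ p_k\le\tfrac12\},\qquad r_k^2=z/p_k .$$
Then $|S|\ge\lfloor K/2\rfloor\ge K/3$, and $\operatorname{Cov}P_k\preceq r_k^2I$ for $k\in S$. At least $\lceil K/2\rceil$ cells have $z_k\ge z$.

**Proposition 3.**

*(a) The cell $V_k$ can be split in two so that the loss drops by at least $z_k/16$.*

*(b) For all $j\ne k$, we have $p_j\Delta_{kj}^2\ge z_{\max}/64$.*

*(c) If $p_k\le\frac12$, then $P_k\big(|\langle x-\mu_k,u_{kj}\rangle|>\Delta_{kj}/10\text{ for some }j\ne k\big)>\frac13$.*

*(d) $z\ge cK^{-4}\|\operatorname{Cov}P\|$.*

Next we measure the mass near the boundary of a cell. The function
$$F_k(x)=|x-\mu_k|^2-\min_{j\ne k}|x-\mu_j|^2$$
is convex, being a maximum of affine functions, and $V_k=\{F_k\le0\}$. Therefore $s\mapsto\log P(F_k\le sr_k^2)$ is concave. It is finite near $0$, because $F_k<0$ almost everywhere on $V_k$. Let $\theta_k\ge0$ be its right derivative at $0$. Then
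$$P(F_k\le sr_k^2)\le p_ke^{\theta_ks}\qquad\text{for all }s\in\mathbb R.\tag{1}$$
For negative $s$, this says that a large $\theta_k$ puts much mass near the boundary. For positive $s$, it says that a small $\theta_k$ limits the number of neighbors.

**Proposition 4.** *Let $N_k(R)=\#\{j\ne k:\Delta_{kj}\le Rr_k\}$. Then $N_k(R)\le256\,\theta_kR^4e^{2\theta_kR^2}$.*

We call a cell $k\in S$ *crowded* if $\theta_k>\theta_0$, and *sparse* otherwise. The universal constant $\theta_0$ is fixed in Proposition 8.

### 3.2 Saving trace on crowded cells

In a crowded cell, the points near the boundary can be shared with a neighbor at little cost.

**Proposition 5.** *If at least $K/6$ cells are crowded, then there is a kernel of rank at most $K$ with trace $K-t$ and loss at most $L_K+zt/32$, where $cK\le t\le K/2$.*

### 3.3 Saving trace on sparse cells

To see why a second construction is needed, take $K$ independent exponential coordinates and label each point by its largest coordinate. The cell variances are bounded, while $-F_k$ is exponentially distributed on the cell with mean about $2\log K$. Only a fraction of order $1/\log K$ of the points can then be shared cheaply.

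We turn instead to kernels that need not be soft clusterings. The next proposition adapts the squared polynomials of the linear programming bound for codes (Delsarte, 1973; McEliece et al., 1977).

**Proposition 6.** *Let $U$ be a distribution with finite second moments, and let $U(A)\ge\frac12$. Suppose that the projection of $U(\cdot\mid A)$ on some $m$-dimensional subspace has density at most $a^{-m}$. Then, for each integer $1\le q\le m/2$, there is a kernel $H$ for $U$ with*
$$\operatorname{rank}H\le\Big(\frac{em}{2q}\Big)^{2q},\qquad\operatorname{Loss}(H)\le\operatorname{trace}\operatorname{Cov}U-\frac{a^2\sqrt{qm}}{3000}.$$

This kernel is effective when the data spread over many dimensions. A sparse cell must spread in this way. Indeed, by Propositions 3(c) and 4 it reaches far in the directions of comparatively few neighbors, and the next bound shows that this requires a high dimension.

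**Proposition 7.** *Let $N\ge3$, $M\ge1$ and $|u_1|,\dots,|u_N|\le1$. If $Y$ is centered and log-concave in dimension at most $M\log N$, with $\operatorname{Cov}Y\preceq\lambda I$, then*
$$\mathbb E\max_j|\langle Y,u_j\rangle|\le CM^{1/6}\sqrt{\lambda\log N}.$$

The square of this bound grows like $M^{1/3}$. The gain in Proposition 6, at rank $N$, grows like $M^{1/2}$ up to a logarithm. The gap between these exponents yields the key step.

**Proposition 8.** *There is a universal $\theta_0>0$ such that every $k\in S$ with $\theta_k\le\theta_0$ has a radius $\rho_k>0$ with the following property. Whenever*
$$\{j:\Delta_{kj}\le\rho_k\}\subseteq\Gamma\subseteq\{j:\Delta_{kj}\le2\rho_k\},$$
*the distribution $P(\cdot\mid\bigcup_{j\in\Gamma}V_j)$ has a kernel of rank at most $|\Gamma|/2$ whose loss is no larger than that of the partition $(V_j)_{j\in\Gamma}$.*

Thus the relaxation matches the optimal clustering on such a group while using half the trace. A covering argument then completes Step 1.

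### 3.4 How large is the constant?

The constant in Theorem 1 inherits those of (F2)–(F4), and we do not evaluate it. When the optimal centers are collinear, an elementary argument gives a number.

**Theorem 9.** *Let $\mathcal D$ be an i.i.d. sample from a fixed log-concave $P$. If $K=2$, or if $d=1$, then almost surely*
$$\liminf_{n\to\infty}\ \min_{\mathcal C}\,(K-\kappa(\mathcal C))\ge\frac{K-1}{100},\qquad\text{and so}\qquad\liminf_{n\to\infty}\ \min_{\mathcal C}\,\varepsilon(\mathcal C)\ge\frac1{200}.$$

## 4 Samples from a log-concave population

The distance $W$ involves only projections of rank at most $2K$. For this reason Theorem 1 does not need a sample size exponential in $d$.

**Theorem 10.** *Fix $K$. For each $n$, let $\mathcal D$ be an i.i.d. sample of size $n$ from a log-concave distribution on $\mathbb R^d$, where both $d$ and the distribution may depend on $n$. If $n/d\to\infty$, then with probability tending to one every clustering of $\mathcal D$ has $\varepsilon(\mathcal C)\ge c$, with $c$ as in Theorem 1.*

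Consider the test that rejects the hypothesis of a single cluster when $\varepsilon(\mathcal C)<c$. Its type I error tends to zero uniformly over log-concave distributions. The clustering may be chosen after inspecting the data, and no sample splitting is needed.

## 5 Related work

**Guarantees from relaxations.** Optimality intervals originate in the spectral bound of Meilă (2006), and the SS method is developed in Meilă (2018) and Meilă and Zhang (2021). These papers bound the distance between good clusterings. They do not study the OI under a null model.

The closest negative result we know is the necessary proximity condition of Li et al. (2020, Theorem 3.3). It shows that the relaxation can be exact only if there is an empty strip between any two clusters. One point in the strip violates this condition, so it gives $K-\kappa>0$ but no bound away from zero. Proposition 5 can be viewed as a quantitative counterpart, and Theorem 1 gives the optimal order $K$. Tepper et al. (2018) showed that the relaxation has solutions that are not clusterings on rings and similar manifolds.

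**Stability and null models.** Ben-David et al. (2006) showed that stability under resampling reflects the uniqueness of the optimum, which need not indicate clusters. Ben-David and von Luxburg (2008) related it to the mass near cluster boundaries. Levrard (2015) assumes upper bounds on this mass to obtain fast rates, whereas we need lower bounds. The gap statistic of Tibshirani et al. (2001) is calibrated by simulating one reference distribution. Theorem 10 holds uniformly over the log-concave class.

**Techniques.** Proposition 3(b) uses the familiar exchange argument of quantization theory. Graf et al. (2012) use such arguments to describe optimal cells for a fixed distribution as $K\to\infty$. The proof of Proposition 3(c) is modeled on Borell's lemma. Proposition 7 follows the approach of Eldan and Lehec (2014), who bound norms of log-concave vectors by stochastic localization. Their bound loses a factor that depends on the dimension itself, while we need one that depends only on its ratio to $\log N$.

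## 6 Examples

The first example shows that the conclusion of Theorem 1 cannot be strengthened to the absence of a valid OI. Its proof is the spectral argument of Meilă (2006).

**Proposition 11.** *Let $d=1$, $K=2$, and let $\mathcal C$ split an i.i.d. sample at its median. Almost surely, $\limsup\varepsilon(\mathcal C)\le3/8$ for a uniform distribution, and $\limsup\varepsilon(\mathcal C)<0.47$ for a normal distribution. In both cases the OI is valid for all large $n$.*

The second shows that a single mode is not enough.

**Proposition 12.** *For every $K$ and $\eta>0$, there is a density on some $\mathbb R^d$ with convex superlevel sets such that, almost surely, all large samples have a clustering into $K$ clusters with a valid OI below $\eta$.*

## 7 Discussion

**What a small OI means.** For K-means, our results support reading the SS certificate as evidence of clusters, provided that the OI is small. Validity alone is not enough, as Proposition 11 shows. The same threshold serves for every $K$.

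**The role of the relaxation.** The exact sublevel set of an optimal clustering is a single point even for pure noise. The evidence therefore comes from the matrices in $\mathcal X$ that are not clusterings. Tightening the relaxation shortens the intervals, but it can also remove this protection.

**Limitations.** The constant is explicit only in Theorem 9, where we have not optimized it. A practical test for general $K$ would need a realistic value. We have not treated the Normalized Cut loss.

## References

Adamczak, R., Litvak, A., Pajor, A. and Tomczak-Jaegermann, N. (2010). Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. *J. Amer. Math. Soc.* 23.

Ben-David, S. and von Luxburg, U. (2008). Relating clustering stability to properties of cluster boundaries. *COLT*.

Ben-David, S., von Luxburg, U. and Pál, D. (2006). A sober look at clustering stability. *COLT*.

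Delsarte, P. (1973). An algebraic approach to the association schemes of coding theory. *Philips Res. Rep. Suppl.* 10.

Duncan, T. (1970). On the calculation of mutual information. *SIAM J. Appl. Math.* 19.

Eldan, R. and Lehec, J. (2014). Bounding the norm of a log-concave vector via thin-shell estimates. *Geometric Aspects of Functional Analysis*.

Graf, S. and Luschgy, H. (2000). *Foundations of Quantization for Probability Distributions*. Springer.

Graf, S., Luschgy, H. and Pagès, G. (2012). The local quantization behavior of absolutely continuous probabilities. *Ann. Probab.* 40.

Guan, Q. (2024). A note on Bourgain's slicing problem. arXiv:2412.09075.

Klartag, B. (2023). Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*.

Klartag, B. and Lehec, J. (2025a). Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal.* 35.

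Klartag, B. and Lehec, J. (2025b). Thin-shell bounds via parallel coupling. arXiv:2507.15495.

Klartag, B. and Milman, V. (2005). Geometry of log-concave functions and measures. *Geom. Dedicata* 112.

Levrard, C. (2015). Nonasymptotic bounds for vector quantization in Hilbert spaces. *Ann. Statist.* 43.

Li, X., Li, Y., Ling, S., Strohmer, T. and Wei, K. (2020). When do birds of a feather flock together? k-means, proximity, and conic programming. *Math. Program.* 179. Numbering as in arXiv:1710.06008.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30.

McEliece, R., Rodemich, E., Rumsey, H. and Welch, L. (1977). New upper bounds on the rate of a code via the Delsarte–MacWilliams inequalities. *IEEE Trans. Inform. Theory* 23.

Meilă, M. (2006). The uniqueness of a good optimum for K-means. *ICML*.

Meilă, M. (2018). How to tell when a clustering is (approximately) correct using convex relaxations. *NeurIPS*.

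Meilă, M. and Zhang, H. (2021). Distribution free optimality intervals for clustering. arXiv:2107.14442.

Paty, F.-P. and Cuturi, M. (2019). Subspace robust Wasserstein distances. *ICML*.

Peng, J. and Wei, Y. (2007). Approximating K-means-type clustering via semidefinite programming. *SIAM J. Optim.* 18.

Tepper, M., Sengupta, A. and Chklovskii, D. (2018). Clustering is semidefinitely not that hard. *J. Mach. Learn. Res.* 19.

Tibshirani, R., Walther, G. and Hastie, T. (2001). Estimating the number of clusters in a data set via the gap statistic. *J. R. Statist. Soc. B* 63.

## Appendix: Proofs

**Proof of Proposition 2.** Write $W=W(\mathcal D,P)$. We first transfer kernels between $P$ and $\hat P$. Let $H$ be a kernel of rank at most $2K$ for one of them, and let $\Pi$ project on the span of the vectors $\mathbb Ef_r(\omega)x$. Enlarge the probability space to carry a point $y$, drawn from the other distribution, with $\mathbb E|\Pi(x-y)|^2\le W^2$. The pair $(y,\omega)$ with the same function $H$ is a kernel $\tilde H$ for that distribution. The triangle and Bessel inequalities give
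$$\sqrt{\operatorname{Gain}(\tilde H)}\ge\Big(\sum_ra_r|\mathbb Ef_r\Pi y|^2\Big)^{1/2}\ge\sqrt{\operatorname{Gain}(H)}-W.\tag{2}$$

Under $P$ we have $|\mathbb Ef_rx|\le1$, so the gain of a kernel is at most its rank. Put $g=\mathbb E|x|^2-L_K\le K$. A clustering of $\mathcal D$ transfers to a randomized labeling of $P$ with $K$ labels, whose gain is at most $g$. By (2), every clustering of $\mathcal D$ has gain at most $g+2\sqrt KW+W^2$. In the other direction, (2) gives
$$(1-w)\operatorname{Gain}(\tilde H^-)+w\operatorname{Gain}(\tilde H^+)\ge g+\gamma-2\sqrt{2K}\,W\ge g+2\sqrt KW+W^2.\tag{3}$$

For each of $\tilde H^\pm$, write $y=x_J$ with $J$ uniform on $\{1,\dots,n\}$, and define
$$X^\pm_{ij}=\frac1n\,\mathbb E\big[H^\pm(\omega,\omega')\mid J=i,\ J'=j\big].$$
These matrices are positive semidefinite and nonnegative, with unit row sums. Jensen's inequality gives $\operatorname{trace}X^\pm\le\operatorname{trace}H^\pm$. Also $\langle D,X^\pm\rangle/2n=\operatorname{Loss}(\tilde H^\pm)$.

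The matrix $Y=(1-w)X^-+wX^+$ has trace $\tau\le K$. By (3), $\langle D,Y\rangle\le\langle D,X(\mathcal C)\rangle$ for every $\mathcal C$. Put
$$X'=(1-\beta)Y+\beta I,\qquad\beta=\frac{K-\tau}{n-\tau}\le\frac Kn .$$
Since $\langle D,I\rangle=0$, the matrix $X'$ is feasible in the SS problem of every $\mathcal C$.

Finally, $X(\mathcal C)\preceq I$ gives $\langle X(\mathcal C),X^-\rangle\le K-t$, and $X^+\preceq I$ gives $\langle X(\mathcal C),X^+\rangle\le K$. Hence $\langle X(\mathcal C),X'\rangle\le K-(1-\beta)(1-w)t$. □

**Proof of Proposition 3.** For a cell $i$, let $v$ be a top unit eigenvector of $\operatorname{Cov}P_i$. Put $Y=\langle v,x-\mu_i\rangle$ and $s=\mathbb E_{P_i}Y_+$. By (F1), $p_is^2\ge z_i/64$.

(a) Split the cell by the sign of $Y$, and let $\pi=P_i(Y>0)$. The loss drops by at least $p_is^2/(\pi(1-\pi))\ge z_i/16$.

(b) Delete the center $\mu_j$ and serve $V_j$ by $\mu_k$. This adds $p_j\Delta_{kj}^2$ to the loss. Take $i$ with $z_i=z_{\max}$, let $b$ be the center now serving $V_i$, and orient $v$ so that $\langle v,\mu_i-b\rangle\ge0$. Open a center at $b+sv$ and let it serve $V_i\cap\{Y>0\}$. Each point of this set saves at least $2sY-s^2$, so the total saving is at least $p_is^2\ge z_{\max}/64$. There are again $K$ centers, so optimality gives the claim.

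(c) Translate so that $\mu_k=0$, and consider the seminorm $\nu(x)=\max_{j\ne k}|\langle x,u_{kj}\rangle|/\Delta_{kj}$. Note that $\{\nu\le\frac12\}\subseteq V_k$. Suppose that $\beta=P_k(\nu>\frac1{10})\le\frac13$. For $i\ge0$, put
$$A=\{\nu\le\tfrac1{10}\},\qquad B_i=\{2^{i-1}<\nu\le2^i\},\qquad t_i=\tfrac25\,2^{-i}.$$
The triangle inequality gives $(1-t_i)A+t_iB_i\subseteq\{\frac1{10}<\nu\le\frac12\}$. By log-concavity,
$$\beta p_k\ge\big((1-\beta)p_k\big)^{1-t_i}P(B_i)^{t_i},\qquad\text{so}\qquad P(B_i)\le2^{-1/t_i}p_k .$$
Summing, $1\le p_k(1+\sum_i2^{-1/t_i})<2p_k$. This contradicts $p_k\le\frac12$.

(d) Take $k\in S$. By (c), Chebyshev's inequality and (b),
$$\frac13<\sum_{j\ne k}\frac{100z_k}{p_k\Delta_{kj}^2}\le\frac{6400Kz}{z_{\max}}.$$
Let $\sigma^2=\|\operatorname{Cov}P\|$, and project $P$ on a top eigenvector. By (F1), the projection is within $y$ of a projected center with probability at most $2Ky/\sigma$. Therefore
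$$Kz_{\max}\ge\sum_kz_k\ge\int_0^{\sigma/2K}2y\,(1-2Ky/\sigma)\,dy=\frac{\sigma^2}{12K^2}.$$
The two inequalities give (d). □

**Proof of Proposition 4.** For $j\ne k$, the function $F_k$ is nonnegative on $V_j$ and has mean $\Delta_{kj}^2$ under $P_j$. By Markov's inequality,
$$P_j(F_k\le2\Delta_{kj}^2)\ge\tfrac12.\tag{4}$$
If $\Delta_{kj}\le Rr_k$, then Proposition 3(b) gives $p_j\ge p_k/(64R^2)$. Thus (1) with $s=2R^2$ yields $1+N_k(R)/(128R^2)\le e^{2\theta_kR^2}$. Now use $e^y-1\le ye^y$. □

**Proof of Proposition 5.** For a crowded cell let $B_k=V_k\cap\{F_k>-r_k^2/64\}$. By (1),
$$\eta_k:=P_k(B_k)\ge1-e^{-\theta_0/64}.$$
Give each point of $B_k$ membership $\frac12$ in cluster $k$ and $\frac12$ in the cluster of its second nearest center. Leave all other points unchanged. The loss rises by at most $\sum\eta_kp_kr_k^2/128=z\sum\eta_k/128$, where the sums run over crowded cells.

The trace is $K-t$, with $t=\sum_k\mathbb Eh_k(1-h_k)/\mathbb Eh_k$. The $k$-th term equals $(b/4)/(a+b/2)\le\frac12$, where $a=P(h_k=1)$ and $b=P(h_k=\frac12)$. For a crowded cell, $a=(1-\eta_k)p_k$ and $b\ge\eta_kp_k$, so the term is at least $\eta_k/4$. Hence $K/2\ge t\ge\sum\eta_k/4\ge cK$, and the loss rises by at most $zt/32$. □

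**Proof of Proposition 6.** We first attach a uniform $\omega\in\{\pm1\}^m$ to $x\sim U$. Let $y_1,\dots,y_m$ be the coordinates of $x$ in an orthonormal basis of the subspace. Under $U(\cdot\mid A)$, let $\tilde y_i$ be $y_i$ minus its conditional median given $y_1,\dots,y_{i-1}$, and put $\omega_i=\operatorname{sign}\tilde y_i$. Each $\omega_i$ is a fair sign given the earlier coordinates. So $\omega$ is uniform, and $\mathbb E[\omega_iy_i\mid A]=\mathbb E[|\tilde y_i|\mid A]$. For $x\notin A$, draw $\omega$ uniformly and independently.

The map $y\mapsto\tilde y$ preserves volume, so $\tilde y$ has density at most $a^{-m}$. The $\ell_1$ ball of radius $s$ has volume $(2s)^m/m!\le(2es/m)^m$. With $s=am/(4e)$, it contains $\tilde y$ with probability at most $\frac12$. As $U(A)\ge\frac12$, we obtain $\sum_i\mathbb E\omega_iy_i\ge am/(16e)$. By Cauchy–Schwarz,
$$\sum_i|\mathbb E\omega_ix|^2\ge\frac{a^2m}{(16e)^2}.\tag{5}$$

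Let $\chi_T(\omega)=\prod_{i\in T}\omega_i$, and put
$$\phi_j=\binom mj^{-1/2}\sum_{|T|=j}\chi_T,\qquad f=\frac{\phi_{q-1}+\phi_q}{\sqrt2}.$$
Then $f^2=\sum_{|T|\le2q}a_T\chi_T$, with $a_T\ge0$ and $a_\emptyset=1$. Counting the $q$-sets that contain $i$ gives
$$a_{\{i\}}=\binom{m-1}{q-1}\Big[\binom m{q-1}\binom mq\Big]^{-1/2}=\frac{\sqrt{q(m-q+1)}}m\ge\sqrt{\frac q{2m}}.$$
Define
$$H(\omega,\omega')=f(\omega_1\omega_1',\dots,\omega_m\omega_m')^2=\sum_Ta_T\chi_T(\omega)\chi_T(\omega').$$
This is a kernel of rank at most $\sum_{j\le2q}\binom mj\le(em/2q)^{2q}$. Keeping only the terms with $|T|\le1$ and using (5), its gain is at least $|\mathbb Ex|^2+a^2\sqrt{qm}/3000$. □

**Proof of Proposition 7.** By a linear change of variables we may assume that $\lambda=1$ and $\operatorname{Cov}Y=I$. By conditioning on large balls, standardizing and passing to the limit, we may also assume compact support. Let $m$ be the dimension. Let $u=u(Y)$ maximize $\langle Y,u\rangle$ among the vectors $\pm u_j$.

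Let $\mathcal F_t$ be the filtration of $Z_t=tY+B_t$, and put $\mathcal G_t=\mathcal F_t\vee\sigma(u)$. Define
$$a_t=\mathbb E[Y\mid\mathcal F_t],\qquad b_t=\mathbb E[Y\mid\mathcal G_t],\qquad v_t=b_t-a_t .$$
The filtering equation is $da_t=A_t(dZ_t-a_t\,dt)$, with $a_0=0$. The innovation $B'_t=Z_t-\int_0^tb_s\,ds$ is a $\mathcal G_t$-Brownian motion, and $da_t=A_t\,dB_t'+A_tv_t\,dt$. Since $u$ is $\mathcal G_0$-measurable and $A_t$ is bounded,
$$\mathbb E\langle u,Y\rangle=\mathbb E\langle u,b_s\rangle=\int_0^s\mathbb E\langle u,A_tv_t\rangle\,dt+\mathbb E\langle u,v_s\rangle.\tag{6}$$
By Jensen's inequality and (F4), for $t\le1$,
$$\mathbb E|A_tv_t|^2\le\mathbb E|A_t(Y-a_t)|^2=\mathbb E\operatorname{trace}A_t^3\le Cm .$$

Let $\tau=M^{-1/3}$. Duncan's (1970) formula for the mutual information states that $I(Y;Z_{[0,\tau]})=\frac12\int_0^\tau\mathbb E|Y-a_t|^2dt$. Apply it also conditionally on $u$, and subtract. This gives
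$$\frac12\int_0^\tau\mathbb E|v_t|^2dt=I(u;Z_{[0,\tau]})\le\log(2N).$$
So some $s\le\tau$ has $\mathbb E|v_s|^2\le2\log(2N)/\tau$. For this $s$, (6) is at most
$$C\tau\sqrt m+\sqrt{2\log(2N)/\tau}\le CM^{1/6}\sqrt{\log N}.\qquad\square$$

**Proof of Proposition 8.** Translate and scale so that $\mu_k=0$ and $r_k=1$. Let $1\ge\lambda_1\ge\dots\ge\lambda_d>0$ be the eigenvalues of $\operatorname{Cov}P_k$. We choose three universal constants in this order: $\xi$ small, $R_0$ large, and $\theta_0\le\frac12$ small. By Proposition 4, $\theta_0$ can be taken so small that
$$N_k(R_0)=0,\qquad N_k(R)\le e^{\xi R^2}\quad\text{for all }R .$$

*Part 1: the radius.* Let $\psi_R(x)=\max\{|\langle x,u_{kj}\rangle|:j\ne k,\ \Delta_{kj}\le R\}$, with $\max\emptyset=0$. On the event in Proposition 3(c), we have $\psi_R(x)>R/20$ for some power of two $R>R_0$. The sum of $1/R$ over these powers is at most $2/R_0\le\frac13$. So one of them satisfies
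$$P_k(\psi_R>R/20)>1/R.\tag{7}$$
Fix this $R$, and set $\rho_k=R$, $N=N_k(R)$, $\ell=\log N$ and $T=R^2/\ell$. By (F1) and (7), $Ne^{1-R/20}>1/R$. For large $R_0$ we thus have
$$R/30\le\ell\le\xi R^2,\qquad T\ge1/\xi .$$

*Part 2: a sufficient condition.* We claim that, for a universal $c_1\in(0,1]$, it suffices to find integers $m\le d$ and $1\le q\le m/2$ such that
$$(em/2q)^{2q}\le N/2,\qquad c_1\lambda_m\sqrt{qm}\ge4R^2.\tag{8}$$
The second condition forces $m\ge4R^2$. Let $A=\{F_k\le8R^2\}$ and $Q=P(\cdot\mid A)$, which is log-concave. By (1), $P(A)\le p_ke^m$, and so $P_k\le e^mQ$.

Project $P_k$ and $Q$ on the span of the top $m$ eigenvectors of $\operatorname{Cov}P_k$. Call the resulting densities $f$ and $g$, and put $g^*=\sup g$. By (F2), $\sup f\le(C/\sqrt{\lambda_m})^m$.

We transfer this bound to $g$ by a standard estimate (cf. Klartag and Milman, 2005). Integrating $\sqrt{g(y)g(y_0)}\le g((y+y_0)/2)$ over $y$ gives $\int\sqrt g\le2^m/\sqrt{g^*}$. The set $\{g<e^{-6m}g^*\}$ therefore has mass at most $(2e^{-3})^m$ under $g$, and at most $(2e^{-2})^m<\frac12$ under $f$. Its complement has volume at most $e^{6m}/g^*$. It follows that $g^*\le2e^{6m}\sup f$.

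Now let $\Gamma$ be as in the statement, and let $U=P(\cdot\mid\bigcup_{j\in\Gamma}V_j)$. Since $k\in\Gamma$, we have $U\le P/p_k$. By (4), $U(A)\ge\frac12$. Hence $U(\cdot\mid A)\le2e^mQ$, and its projection has density at most $a^{-m}$ with $a=c\sqrt{\lambda_m}$.

Take $c_1=\min\{1,c^2/3000\}$ with this $c$. Proposition 6 and (8) give a kernel for $U$ of rank at most $N/2\le|\Gamma|/2$, with loss at most $\operatorname{trace}\operatorname{Cov}U-4R^2$. The partition $(V_j)_{j\in\Gamma}$ has loss at least this value, because all its centers lie within $2R$ of $\mu_k$. This proves the claim.

*Part 3: condition (8) can be met.* Suppose it cannot. We will contradict (7).

Let $m$ be an integer with $\ell\le m\le\min\{d,R^{10}\}$. Put $\Lambda=\log(em/\ell)$ and $q=\lfloor\ell/(20\Lambda)\rfloor$. For large $R_0$ we have $\ell\ge20\Lambda$, so $q\ge\max\{1,\ell/(40\Lambda)\}$. Also $q\le m/2$. Since $y\log(em/y)$ increases for $y\le m$,
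$$2q\log\frac{em}{2q}\le\frac{\ell}{10\Lambda}\big(\Lambda+\log(10\Lambda)\big)\le\frac\ell2\le\log\frac N2 .$$
The first condition in (8) holds, so the second fails. Thus
$$\lambda_m\le CT\sqrt{\Lambda\ell/m}\le CT(m/\ell)^{-2/5}.\tag{9}$$

Write $x\sim P_k$ as $x'+x''$, where $x'$ is its projection on the first $\min\{d,R^{10}\}$ eigenvectors.

Divide these eigenvectors into consecutive blocks, numbered $i=0,1,\dots$, with block $i$ ending at index $2^i\lceil\ell\rceil$. The last block may be shorter. Block $i$ has dimension at most $2^{i+1}\ell$. By (9), its eigenvalues are at most $\min\{1,CT2^{-2i/5}\}$; for $i=0$ this holds because $T\ge1$. Applying Proposition 7 to each block gives
$$\mathbb E\psi_R(x')\le C\sqrt\ell\,\sum_{i\ge0}2^{i/6}\min\{1,T^{1/2}2^{-i/5}\}\le C\sqrt\ell\,T^{5/12}=CRT^{-1/12}.$$
The second inequality follows by splitting the sum at $2^i=T^{5/2}$. Choose $\xi\le1/80$ so small that this bound is at most $R/80$. The function $\psi_R$ is 1-Lipschitz, so (F3) and Chebyshev's inequality give
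$$\Pr(\psi_R(x')>R/40)\le C(\log R)/R^2 .$$

If $d\le R^{10}$, then $x''=0$. Otherwise (9) gives $\lambda_{R^{10}}\le CR^{-2}\ell^{-3/5}\le R^{-2}$ for large $R_0$. By (F1),
$$\Pr(\psi_R(x'')>R/40)\le Ne^{1-R^2/40}\le e^{1-R^2/80}.$$
For large $R_0$ these two probabilities sum to less than $1/R$, contradicting (7). □

**Proof of Theorem 1.** The SS problem is invariant under translation and scaling, so assume that $P$ is centered and $\|\operatorname{Cov}P\|=1$.

*Step 1.* We find a kernel $H^-$ of rank at most $K$ such that
$$\operatorname{trace}H^-\le K-t,\qquad\operatorname{Loss}(H^-)\le L_K+zt/32,\qquad cK\le t\le K/2.\tag{10}$$
If at least $K/6$ cells are crowded, this is Proposition 5. Otherwise at least $K/6$ cells are sparse.

Go through the sparse cells in decreasing order of $\rho_k$. Select $k$ if the index set $\{j:\Delta_{kj}\le\rho_k\}$ is disjoint from the sets already selected. Consider a sparse cell $k'$ that belongs to no selected set. Its own set meets that of a selected $k$ with $\rho_k\ge\rho_{k'}$, so $\Delta_{kk'}\le2\rho_k$. Add $k'$ to the set of one such $k$.

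We obtain disjoint groups $\Gamma$ that cover all sparse cells and satisfy the hypothesis of Proposition 8. Glue their kernels, using the constant kernel on each remaining cell. The result has loss at most $L_K$ and rank at most $K-t$, where $t=\frac12\sum|\Gamma|\in[K/12,K/2]$. This proves (10).

*Step 2.* Let $b=\lceil K/2\rceil$, and split $b$ cells that have $z_k\ge z$. By Proposition 3(a), this gives a kernel $H^+$ with rank and trace $K+b$, and with loss at most $L_K-bz/16$.

Take $w=t/(t+b)\le\frac12$, so that $wb=(1-w)t$. The averaged trace is at most $K$. The averaged loss is at most
$$L_K+(1-w)\frac{zt}{32}-w\frac{bz}{16}\le L_K-\frac{zt}{64}.$$
By Proposition 3(d), $\gamma=zt/64\ge cK^{-3}$. So Proposition 2 applies once the constant in the hypothesis on $W$ is small enough. It gives $K-\kappa(\mathcal C)\ge t/4\ge cK$. The bound on $\varepsilon$ follows from $p_{\max}\ge1/K$. □

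**Proof of Theorem 9.** The optimal centers lie on a line, so the cells are slabs. The projection of $P$ on this line has a unimodal density. Set aside one cell that contains a mode, and consider any other cell $V_k$.

Let $y$ be the distance from $x\in V_k$ to the face of $V_k$ on the side of the mode, and let $a_k$ be its mean under $P_k$. The center $\mu_k$ and the center across this face are both at distance $a_k$ from the face. Moving $x$ to the neighboring cluster therefore costs $4a_ky$. The density of $y$ is nonincreasing, so its quantile function $G$ is convex with $G(0)=0$. Hence
$$\int_0^vG(u)\,du=v\int_0^1G(vu)\,du\le a_kv^2\qquad(0\le v\le1).\tag{11}$$

Let $\eta=2/33$. To form $H^-$, give the points at quantile $u$ membership $h(u)=\frac12(1-u/\eta)_+$ in the neighboring cluster. By (11), this costs at most
$$4a_kp_k\int_0^1hG=\frac{2a_kp_k}\eta\int_0^\eta\!\!\int_0^vG(u)\,du\,dv\le\tfrac23\eta^2p_ka_k^2 .$$
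We have $\int_0^1h(1-h)=\eta/6$, and all memberships that cluster $k$ receives from other cells are at most $\frac12$. So $\mathbb Eh_k(1-h_k)/\mathbb Eh_k\ge\eta/6=1/99$. Thus $\operatorname{trace}H^-\le K-t$ with $t=(K-1)/99$.

To form $H^+$, split each of the same $K-1$ cells at the median of $y$. By (11), the lower half has mean at most $a_k/2$. Each split therefore saves at least $p_ka_k^2/4$.

With $w=1/100$, the averaged trace is at most $K$. The averaged loss is strictly below $L_K$, since $0.99\cdot\frac23\eta^2<0.01\cdot\frac14$. As $W(\mathcal D,P)\le W_2(\hat P,P)\to0$ almost surely, Proposition 2 gives the result. □

**Proof of Theorem 10.** Normalize $P$ to be centered with $\|\operatorname{Cov}P\|=1$. By Theorem 1, it suffices to show that $W(\mathcal D,P)\to0$ in probability. We use two uniform laws.

First, intersections of $2K$ half-spaces have VC dimension $O_K(d)$. So $\hat P-P\to0$ in probability, uniformly over these sets. Second, $\|n^{-1}\sum_ix_ix_i^T-\operatorname{Cov}P\|\to0$ in probability for log-concave samples with $n/d\to\infty$ (Adamczak et al., 2010).

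Take any sequence of data sets along which both deviations tend to zero. Suppose that $W_2(\Pi_n\hat P,\Pi_nP)$ stays bounded away from zero for some projections $\Pi_n$, whose ranges we embed isometrically in $\mathbb R^{2K}$. By (F1), the distributions $\Pi_nP$ have bounded fourth moments. So a subsequence converges in $W_2$ to some limit.

Along this subsequence, $\Pi_n\hat P$ converges weakly to the same limit, by the first law. Its second moment converges to that of the limit, by the second law. Hence it converges in $W_2$, a contradiction. □

**Proof of Proposition 11.** Write $X(\mathcal C)=\mathbf 1\mathbf 1^T/n+ss^T$, with $|s|=1$. Let $v$ be the centered data vector scaled to unit length, and put $\rho=\langle s,v\rangle^2$. Almost surely, $\rho\to3/4$ in the uniform case and $\rho\to2/\pi$ in the normal case.

A feasible $X'$ has the form $\mathbf 1\mathbf 1^T/n+M$, where $M\succeq0$, $M\mathbf 1=0$, $\operatorname{trace}M=1$ and $v^TMv\ge\rho$. Write $\pm s=\sqrt\rho\,v+\sqrt{1-\rho}\,v'$, with $v'$ a unit vector orthogonal to $v$. Then $v'^TMv'\le1-\rho$, so $|M^{1/2}s|\ge2\rho-1$.

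For large $n$ this gives $2-\kappa\le1-(2\rho-1)^2=4\rho(1-\rho)$. Since $p_{\min},p_{\max}\to\frac12$, the claims follow. □

**Proof of Proposition 12.** Consider any clustering with loss $L$ whose means are at least $\Delta$ apart, and let $m_i$ be the mean of the cluster of $x_i$. We have
$$|m_i-m_j|^2\le3\big(|m_i-x_i|^2+D_{ij}+|x_j-m_j|^2\big).$$
Summing against a feasible $X'$ gives $\sum_{i,j}X'_{ij}|m_i-m_j|^2\le12nL$. Writing $C_k$ for the clusters, we obtain
$$K-\langle X(\mathcal C),X'\rangle=\sum_k\frac1{n_k}\sum_{i\in C_k,\,j\notin C_k}X'_{ij}\le\frac{12L}{p_{\min}\Delta^2}.\tag{12}$$

Let $B=\{(y,v)\in[0,1]\times\mathbb R^{d-1}:|v|\le y/d\}$. Let $P$ be the average of the uniform distributions on $B,2B,\dots,KB$. These cones are nested, so the density of $P$ has convex superlevel sets.

Under the uniform distribution on $B$, the coordinate $y$ has density $d\,y^{d-1}$. As $d\to\infty$, the $k$-th component therefore concentrates in mean square at the point $(k,0)$. Cluster the sample by the nearest of these $K$ points. Letting $n\to\infty$ and then $d\to\infty$, we have $L\to0$, $\Delta\to1$ and $p_{\min}\to1/K$. By (12), for $d$ large enough the OI is eventually below $\min\{\eta,p_{\min}\}$. □
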